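# Noise as Stubbornness: The Convergence Time of Logit Opinion Dynamics in Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a connected, undirected, weighted network hold opinions in $[0,1]$. They pay a cost for disagreeing with their neighbors and, if stubborn, with their own private opinions. We study the noisy (logit) best-response dynamics of this game, for even costs whose second derivative lies between two positive constants. We determine the convergence time on every such network and at every noise level, up to constant factors in the time and in the noise level. The constants depend only on the cost. Convergence is measured by the decay of relative entropy, in the worst case over private opinions. For quadratic costs the result also gives the relaxation time. The answer is the noiseless convergence time of the same network after each agent receives an additional stubbornness, specified by a condition on effective resistances. It follows that, with unit weights, no stubborn agents and inverse noise level $\beta\ge1$, the ring is the fastest connected network and the complete graph is the slowest, up to constants. This reverses their noiseless ranking and agrees with Ellison's ranking for two-strategy games. We also derive scaling laws for tori and several families of expanders.

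## I. Introduction

Does a well-connected society reach its long-run state sooner than a poorly connected one? Two standard models disagree. Ellison [1] showed that a coordination game with two strategies converges quickly on a ring and very slowly on a complete graph. Ghaderi and Srikant [2] studied a coordination game with opinions in $[0,1]$ and found the opposite ranking.

The models differ in their strategy sets, but also in a second respect. Ellison's agents make random errors, whereas the updates in [2] are deterministic, including the variant with self-confidence that is called noisy there. We add random errors to the continuous game and characterize its convergence time in terms of the network, the stubborn agents and the noise level.

The mechanism is as follows. Errors occasionally carry an agent to an end of the opinion scale, where it cannot follow its neighbors any further. On average this makes the agent partially stubborn. The main task is to compute how stubborn.

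### A. Related Work

Averaging models of opinion go back to DeGroot [3] and Friedkin and Johnsen [4]. They were studied as games in [2], [5]. In [2] the convergence time with stubborn agents is expressed through an eigenvalue and bounded by paths and cuts. Noisy best response with finitely many strategies is studied in [1], [6], [7]. For two strategies, Montanari and Saberi [8] characterize its small-noise convergence time on general networks.

The closest result for continuous opinions is due to Gerencsér and Ottolini [9]. Their Gibbs sampler is the discrete-time version of our dynamics with quadratic costs and no stubborn agents. For a fixed network and sufficiently large $\beta$, they prove that it mixes in order $\beta$ steps in a Wasserstein distance. The constants and the required size of $\beta$ depend on the network.

If opinions range over all of $\mathbb R$, quadratic costs give the Glauber dynamics of the Gaussian free field. Its relaxation time equals the noiseless convergence time at every noise level; see [10], and [11]–[13] for finer mixing results without walls. The bound of Ascolani, Lavenant and Zanella [14] for log-concave Gibbs samplers also gives the noiseless order. It gives no information when there are no stubborn agents.

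In statistical mechanics, the stationary law of our dynamics is an interface between two hard walls. For the Gaussian field on $\mathbb Z^d$, the walls are known to generate a mass, which is the analogue of stubbornness. This was studied by Bricmont, El Mellouki and Fröhlich [15] and sharpened by Sakagawa [16], [17]; see [18, Sec. 4]. These are equilibrium results on lattices. To our knowledge, no characterization of the convergence time that is uniform over networks and noise levels was known, even for quadratic costs.

### B. Contributions

Our main result, Theorem 1, is such a characterization for uniformly convex costs with bounded second derivative. It holds up to constant factors in the time and in $\beta$, in the worst case over private opinions. The formula is deterministic and involves only effective resistances and the noiseless convergence time.

The resistance condition in the formula is modeled on Talagrand's majorizing measures [19], which Ding, Lee and Peres [20] used to characterize cover times. We do not use the majorizing measure theorem. Instead we show directly that the stationary density of extreme opinions satisfies the condition (Lemma 1) and acts as stubbornness (Lemma 2). Conversely, every stubbornness vector that satisfies the condition certifies slow convergence (Lemmas 4–6). The passage from covariances to dynamics uses stochastic localization [21], [22] and an argument from [14].

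Theorem 2 evaluates the formula for unit weights and $\beta\ge1$. Without stubborn agents and for large $n$, the convergence time has order $\beta^2$ on the ring, $e^{\Theta(\sqrt\beta)}$ on the two-dimensional torus, $e^{\Theta(\beta)}$ on bounded-degree expanders, and $\beta n^2$ on the complete graph.

### C. Organization

Section II defines the model. Section III states the characterization and the lemmas behind it. Section IV gives the scaling laws, and Section V concludes. All proofs are in the appendices.

### D. Basic notations

Inequalities between vectors are entrywise, and $\preceq$ is the positive semidefinite order. For a matrix $Q$ and a vector $\kappa$, we write $Q+\kappa$ for $Q+\mathrm{diag}(\kappa)$. For a vector $w$ and a set $A$, $w(A)=\sum_{i\in A}w_i$. Relative entropy is denoted by $\mathrm{KL}$, and $\mathrm{Ent}\,f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. A subscript $i$ on $\mathbb E$, $\mathrm{Var}$, $\mathrm{Cov}$ or $\mathrm{Ent}$ means conditioning on all coordinates except the $i$-th.

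## II. Model and Definitions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ agents. Edges have symmetric weights $w_{ij}>0$, and $w_{ij}=0$ on non-edges. Put $d_i=\sum_jw_{ij}$. Agent $i$ has a private opinion $s_i\in[0,1]$ and a stubbornness $K_i\in[0,\infty]$. A fully stubborn agent, with $K_i=\infty$, always holds $x_i=s_i$. Let $V\neq\emptyset$ be the set of the remaining agents. Agent $i\in V$ has the cost

$$J_i(x)=\sum_jw_{ij}\,U(x_i-x_j)+K_i\,U(x_i-s_i),$$

where

$$U\in C^2(\mathbb R)\text{ is even},\qquad U(0)=0,\qquad 1\le U''\le\Lambda. \tag{1}$$

The game in [2] has $U(z)=z^2/2$, and $s_i$ is the initial opinion of agent $i$.

In the *logit dynamics* with inverse noise level $\beta>0$, each agent in $V$ has an independent Poisson clock of rate one. When it rings, the agent draws a new opinion from $[0,1]$ with density proportional to $e^{-\beta J_i}$. The dynamics is reversible with respect to $\mu\propto e^{-\beta H}$ on $[0,1]^V$, where

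$$H(x)=\sum_{\{i,j\}\in\mathcal E:\ \{i,j\}\cap V\ne\emptyset}w_{ij}U(x_i-x_j)+\sum_{i\in V}K_iU(x_i-s_i).$$

Put $w_i=d_i+K_i$ and $W=\mathrm{diag}(w_i:i\in V)$. Let $Q$ be the $V\times V$ matrix with $Q_{ii}=w_i$ and $Q_{ij}=-w_{ij}$. Then

$$Q\preceq\nabla^2H\preceq\Lambda Q,\qquad \partial_i\partial_jH\le0\quad(i\ne j). \tag{2}$$

Let $\nu_t$ be the law of the opinions at time $t$. The *convergence time* $T_\beta$ is the least $T$ such that

$$\mathrm{KL}(\nu_t\|\mu)\le e^{-t/T}\,\mathrm{KL}(\nu_0\|\mu)$$

for all $t\ge0$, all initial laws $\nu_0$ and all private opinions $s$. The *relaxation time* $T^{\rm rel}_\beta$ is the least $T$ such that $\mathrm{Var}_\mu f\le T\sum_i\mathbb E_\mu\mathrm{Var}_if$ for all $f$ and all $s$. Functions of one coordinate and the standard linearization of entropy give

$$1\le T_\beta^{\rm rel}\le2T_\beta. \tag{3}$$

Now give each agent $i\in V$ an additional stubbornness $\kappa_i\ge0$. The noiseless convergence time in the sense of [2] is the reciprocal of one minus the largest eigenvalue of the linear best-response matrix. We denote it by $T(\kappa)$, and we also use a variant $\tilde T(\kappa)$:

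$$T(\kappa)=\sup_{f\ne0}\frac{f^T(W+\kappa)f}{f^T(Q+\kappa)f},\qquad \tilde T(\kappa)=\sup_{f\ne0}\frac{f^TWf}{f^T(Q+\kappa)f}.$$

Write $T_0=T(0)$, which is infinite when there are no stubborn agents. The definitions imply

$$\max\{1,\tilde T(\kappa)\}\le T(\kappa)\le\min\{T_0,\ 1+\tilde T(\kappa)\}. \tag{4}$$

## III. Impact of Noise

### A. Characterization of the convergence time

View the graph as an electrical network with conductances $w_{ij}$. Join each agent $i$ to the ground by a conductance $K_i+\kappa_i$. For $\kappa\in(0,\infty)^V$, the effective resistance from $i$ to the ground is

$$R_i(\kappa)=\big((Q+\kappa)^{-1}\big)_{ii}.$$

Set $N_k=2^{2^k}$ and

$$\Gamma_i(\kappa)=\sum_{k\ge0}\sqrt{2^k\,R_i(N_k\kappa)}.$$

Call $\kappa$ *$\beta$-admissible* if $\Gamma_i(\kappa)\le\sqrt\beta$ for every $i\in V$. Informally, $\kappa$ is then large enough to keep the fluctuations around each agent within the width of the opinion scale. Define

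$$T^*(\beta)=\sup\{T(\kappa):\ \kappa\text{ is }\beta\text{-admissible}\}.$$

**Theorem 1.** *For every connected weighted network, every stubbornness vector $K$, every cost satisfying (1) and every $\beta>0$,*

$$\frac{1}{122\,\Lambda}\,T^*\!\Big(\frac{\beta}{60000}\Big)\ \le\ T_\beta\ \le\ 11\,\Lambda^2\,T^*\big(200\,\Lambda^2\beta\big).$$

*The upper bound also holds for $T^{\rm rel}_\beta$. If $U(z)=z^2/2$, then both bounds hold for $T_\beta^{\rm rel}$, with $\Lambda=1$.*

The constants are not optimized. Some factor in $\beta$ is unavoidable in a formula that does not depend on $U$, since multiplying $U$ by a constant has the same effect as multiplying $\beta$. Every positive $\kappa$ is admissible for large $\beta$. Hence $T^*(\beta)$ increases to $T_0$ as the noise vanishes.

The theorem also controls the dynamics from a deterministic start.

**Corollary 1.** *Let $0<\epsilon<1$. From any initial opinion vector, $\nu_t$ is within total variation distance $\epsilon$ of $\mu$ whenever*

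$$t\ge\log\frac{2n}{\epsilon}+T_\beta\log^+\frac{2\beta\Lambda\,w(V)}{\epsilon^2}.$$

### B. Upper bound via extreme opinions

Rescale opinions to $\phi=\sqrt\beta\,x\in[0,\ell]^V$, where $\ell=\sqrt\beta$. The potential $\beta H(\phi/\sqrt\beta)$ still satisfies (2). In rescaled coordinates we again call it $H$.

Say that a probability measure on $[0,\ell]^V$ has *type $Q$* if its density is proportional to $e^{-H}$ for some $C^2$ function $H$ satisfying (2). Let $p_i^-$ and $p_i^+$ be the values of the marginal density of $\phi_i$ at $0$ and at $\ell$. The *wall stubbornness* of the measure is

$$\kappa_i=\frac{p_i^-+p_i^+}{\ell}>0.$$

**Lemma 1.** *If $Q$ is positive definite, then the wall stubbornness of a measure of type $Q$ satisfies $\Gamma_i(\kappa)\le14\Lambda\ell$ for all $i$.*

**Lemma 2.** *Under the same assumptions, $\mathrm{Var}(f^T\phi)\le3\Lambda\,f^T(Q+\kappa)^{-1}f$ for every vector $f\ge0$.*

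Adding a linear term to $H$ does not change the type. The two lemmas therefore bound covariances uniformly over external fields, which leads to the following inequality.

**Lemma 3.** *For all private opinions and all $f\ge0$ with finite entropy,*

$$\mathrm{Ent}_\mu f\le11\Lambda^2\,T^*(200\Lambda^2\beta)\sum_{i\in V}\mathbb E_\mu\mathrm{Ent}_if.$$

### C. Lower bound via capacities

For $B\subseteq V$ and $i,j\in V$, define

$$\mathrm{cap}_\kappa(B)=\min\{f^T(Q+\kappa)f:\ f=1\text{ on }B\},\qquad \rho(i,j)=\sup\{|f_i-f_j|:\ f^TQf\le1\}.$$

The function $\rho$ is a metric, and $\rho^2$ is the effective resistance before $\kappa$ is added. The next lemma limits the number of agents that are close to the ground but far from each other.

**Lemma 4.** *Let $\kappa>0$ and $P\subseteq V$. Suppose that $R_i(\kappa)\le r$ for all $i\in P$, and that $\rho(i,j)^2\ge4r$ for all distinct $i,j\in P$. Then $|P|\le2r\,\mathrm{cap}_\kappa(P)$.*

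In the next two lemmas all private opinions equal $1/2$, and $\kappa$ is $(\beta/60000)$-admissible. We center the rescaled opinions, so that $\phi\in[-a,a]^V$ with $a=\sqrt\beta/2$ and $H$ is even.

**Lemma 5.** *For every $B\subseteq V$,*

$$\mu\big(|\phi_i|\le a/2\text{ for all }i\in B\big)\ge\exp\big(-a^2\,\mathrm{cap}_\kappa(B)/8\big).$$

On this event the agents in $B$ have room to move together. This produces a group whose average opinion fluctuates widely.

**Lemma 6.** *There is a nonempty set $A\subseteq V$ such that $F=\sum_{i\in A}w_i\phi_i$ satisfies*

$$\log\mathbb E_\mu e^{\theta F}\ge w(A)\Big(\frac{\theta a}{2}-\frac{15\Lambda a^2}{2\,\tilde T(\kappa)}\Big)\qquad\text{for all }\theta\ge0.$$

## IV. Impact of the Network

### A. Canonical bounds

Let $L$ and $D$ be the Laplacian and the degree matrix of the whole graph $\mathcal G$. For $\lambda>0$, let $g_{\min}(\lambda)$ and $g_{\max}(\lambda)$ be the smallest and largest diagonal entries of $(L+\lambda D)^{-1}$. Call a graph *$b$-sparse* if its edges can be oriented so that every out-degree is at most $b$. Such a graph may have vertices of very large degree.

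**Lemma 7.** *The following hold for every stubbornness vector $K$ and every $\lambda>0$.*

*(a) If $\sum_{k\ge0}\sqrt{2^kg_{\max}(N_k\lambda)}\le\sqrt\beta$, then $T^*(\beta)\ge\frac12\min\{T_0,1/\lambda\}$.*

*(b) $T^*(\beta)\le1+\lambda^{-1}\,2^{\max\{1,\ 4\beta/g_{\min}(\lambda)\}}$. In particular, $T^*(\beta)\le1+16\beta\,d(\mathcal V)$.*

*(c) If the weights are one, the graph is $b$-sparse and $\beta\ge1$, then $T^*(\beta)\le1+8b\,2^{32\beta b}$.*

### B. Scaling Laws

By an *expander* we mean a graph from a family in which the second smallest eigenvalue of $D^{-1/2}LD^{-1/2}$ is bounded away from zero.

**Theorem 2.** *Assume (1), unit weights and $\beta\ge1$, and let $K$ be arbitrary. Every connected graph satisfies*

$$c\,\min\{T_0,\ \beta^2,\ \beta n\}\le T_\beta\le C\,\min\{T_0,\ \beta|\mathcal E|\}, \tag{5}$$

*where $c,C>0$ depend only on $\Lambda$. For the families below, $T_\beta=\Theta(\min\{T_0,\Phi\})$.*

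| Network | $\Phi$ |
|---|---|
| Ring | $\min\{\beta n,\ \beta^2\}$ |
| Torus $\mathbb Z_m^2$ | $\min\{\beta n,\ e^{\Theta(\sqrt\beta)}\}$ |
| Torus $\mathbb Z_m^r$, $r\ge3$ fixed | $\min\{\beta n,\ e^{\Theta(\beta)}\}$ |
| $b$-sparse expander, $b$ fixed | $\min\{\beta n,\ e^{\Theta(\beta)}\}$ |
| Expander with all degrees $\Theta(d)$ | $\min\{\beta nd,\ e^{\Theta(\beta d)}\}$ |
| Complete graph | $\beta n^2$ |

*The implied constants depend only on $\Lambda$ and the family. The constants in the exponents may differ between the upper and the lower bound. The fifth row holds for all $\beta\ge1/d$.*

#### Fastest and slowest convergence

Suppose there are no stubborn agents, so that $T_0=\infty$. The ring attains the lower bound in (5), and the complete graph attains the largest possible upper bound. Up to constants, they are the fastest and the slowest connected networks on $n$ agents, for every $\beta\ge1$.

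The gap between them does not come only from the larger total cost in the complete graph. Averaging costs over neighbors in a $d$-regular graph replaces $\beta$ by $\beta/d$. For large $n$ the ring then still needs time of order $\beta^2$, while the complete graph needs $e^{\Theta(\beta)}$.

#### Complete graph and ring graph with a stubborn agent

Without stubborn agents, the noiseless dynamics only has to reach some consensus, whereas the noisy dynamics has to forget its initial state. With one fully stubborn agent both have a unique long-run state, so the comparison is direct.

Here $T_0=\Theta(n^2)$ on the ring and $T_0=n-1$ on the complete graph. Theorem 2 gives

$$T_\beta=\Theta(\min\{\beta^2,n^2\})\ \text{ on the ring},\qquad T_\beta=\Theta(n)\ \text{ on the complete graph}.$$

Ellison's ranking holds for $1\le\beta\ll\sqrt n$. The ranking of Ghaderi and Srikant holds for $\beta\gg\sqrt n$.

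#### Erdős–Rényi random graphs

Take edge probability $c\log n/n$ with $c>1$ fixed. With high probability the graph is an expander with all degrees $\Theta(\log n)$ [23]. Hence $\Phi=\min\{\beta n\log n,\ n^{\Theta(\beta)}\}$.

#### Small-world graphs

In the model considered in [2], each vertex of a two-dimensional grid creates a fixed number $q\ge1$ of shortcuts. Endpoints are chosen with probability proportional to distance to the power $-\alpha$. This graph is $(q+2)$-sparse.

For $0\le\alpha<2$, its edge expansion is bounded below with high probability [24]. A set $A$ spans at most $(q+2)|A|$ edges, so the conductance is also bounded below. By Cheeger's inequality the graph is an expander, and $\Phi=\min\{\beta n,e^{\Theta(\beta)}\}$. At a fixed noise level the convergence time is therefore bounded independently of $n$.

## V. Concluding Remarks

On a bounded opinion scale, logit noise affects the convergence time in the same way as additional stubbornness. Effective resistances determine the amount, up to a constant factor in the noise level. The contrast between continuous and two-strategy games on the ring and the complete graph disappears when both games are played at a fixed noise level in a large population.

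Three questions remain open. The first is to find the exact constants in the exponential scaling laws. The second is whether the lower bound holds for the relaxation time with nonquadratic costs. The third is to find the convergence time for a given vector of private opinions, since our lower bound uses the neutral vector $s\equiv1/2$.

## Appendix A: Standard Facts

**(F1)** If a density on a box is proportional to $e^{-H}$ with $\partial_i\partial_jH\le0$ for $i\ne j$, then $\mathrm{Cov}(\phi_i,\phi_j)\ge0$, and $\mathbb E[\phi_j\mid\phi_i=t]$ is nondecreasing in $t$ [25].

**(F2)** Marginals of log-concave functions are log-concave [26]. In particular, a log-concave density on an interval has a nondecreasing hazard rate, that is, density divided by upper tail probability.

**(F3)** Suppose a density on a convex set is proportional to $e^{-H}$ with $\nabla^2H\succeq Q\succ0$. If $\nabla F^TQ^{-1}\nabla F\le\sigma^2$, then $\log\mathbb Ee^{\theta(F-\mathbb EF)}\le\theta^2\sigma^2/2$ for all $\theta$ [27]. Hence $\mathrm{Var}\,F\le\sigma^2$. By Jensen's inequality, conditioning on an event of probability $q$ changes the mean of $F$ by at most $\sigma\sqrt{2\log(1/q)}$. Under (2), this applies to $F=v^T\nabla H$ with $\sigma^2=\Lambda^2v^TQv$.

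**(F4)** For $\kappa>0$, the matrix $G=(Q+\kappa)^{-1}$ satisfies $0\le G_{ji}\le G_{ii}$ and $G\kappa\le\mathbf 1$, by the maximum principle. Also $G_{ii}=\max_{f\neq0}f_i^2/f^T(Q+\kappa)f$.

Finally, integration by parts in the $i$-th coordinate of $[0,\ell]^V$ gives

$$\mathbb E[\partial_iF-F\,\partial_iH]=p_i^+\,\mathbb E[F\mid\phi_i=\ell]-p_i^-\,\mathbb E[F\mid\phi_i=0]. \tag{6}$$

In particular $\mathbb E\,\partial_iH=p_i^--p_i^+$. The corresponding identity holds on any box.

## Appendix B: Proof of Lemma 1

Fix $i$. Put $r_k=R_i(N_k\kappa)$ and $q_k=N_k^{-1/2}$, and note that $\sum_{k\ge0}q_k<2$. Choose $t_k$ with $\mathbb P(\phi_i\ge t_k)=q_k$, and set $q_{-1}=1$, $t_{-1}=0$. Let $h_k$ be the hazard rate of $\phi_i$ at $t_k$. By (F2),

$$2^{k-2}\log2\le\log\frac{q_{k-1}}{q_k}\le h_k\,(t_k-t_{k-1}).$$

Summing over $k$ gives

$$\sum_{k\ge0}\frac{2^k}{h_k}\le\frac{4\ell}{\log 2}\le6\ell. \tag{7}$$

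We now bound $h_k$ from above. Let $v$ be the $i$-th column of $(Q+N_k\kappa)^{-1}$ divided by $r_k$. By (F4),

$$v\ge0,\qquad v_i=1,\qquad v^TQv\le\frac1{r_k},\qquad v^T\kappa\le\frac{1}{N_kr_k}=\frac{q_k^2}{r_k}.$$

Conditioning on $\phi_i\ge t_k$ gives a measure on a smaller box. Its density on the lower face of coordinate $i$ is $h_k$. Its density on the upper face of any coordinate $j$ is at most $p_j^+/q_k$. Integration by parts on the two boxes yields

$$\mathbb E[v^T\nabla H\mid\phi_i\ge t_k]\ge h_k-\frac{v^Tp^+}{q_k},\qquad \mathbb E[v^T\nabla H]\le v^Tp^-.$$

Since $2\log(1/q_k)\le2^k$, (F3) shows that these expectations differ by at most $\Lambda\sqrt{2^k/r_k}$. Using $p^-+p^+=\ell\kappa$, we obtain

$$h_k\le\Lambda\sqrt{\frac{2^k}{r_k}}+\frac{\ell q_k}{r_k}=2^k\Big(\frac{\Lambda}{y_k}+\frac{\ell q_k}{y_k^2}\Big),\qquad\text{where } y_k=\sqrt{2^kr_k}.$$

If $y_k\ge\ell q_k$, this gives $y_k\le2\Lambda\,2^k/h_k$. In all cases, therefore, $y_k\le\ell q_k+2\Lambda\,2^k/h_k$. By (7),

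$$\Gamma_i(\kappa)=\sum_ky_k\le2\ell+12\Lambda\ell\le14\Lambda\ell.\qquad\blacksquare$$

## Appendix C: Proof of Lemma 2

Let $F=f^T(\phi-\mathbb E\phi)$, $m_i=\mathrm{Cov}(\phi_i,F)$ and $\sigma^2=\mathrm{Var}\,F=f^Tm$. By (F1), $m\ge0$, and $\psi_i(t)=\mathbb E[F\mid\phi_i=t]$ is nondecreasing. Since $\psi_i(\phi_i)$ has mean zero, its positive and negative parts have equal means. Thus

$$m_i=\mathbb E[\phi_i\psi_i(\phi_i)]\le\ell\,\mathbb E[\psi_i(\phi_i)^+]\le\ell\min\{\psi_i(\ell),-\psi_i(0)\}.$$

Substituting in (6) gives $f_i-\mathrm{Cov}(F,\partial_iH)\ge\kappa_im_i$. Multiply by $m_i$, sum over $i$, and apply Cauchy–Schwarz and (F3):

$$\sum_i\kappa_im_i^2\le\sigma^2-\mathrm{Cov}(F,m^T\nabla H)\le\sigma^2+\Lambda\sigma\sqrt{m^TQm}.$$

By (F3) again, $m^TQm=\mathrm{Cov}(F,m^TQ\phi)\le\sigma\sqrt{m^TQm}$, so $m^TQm\le\sigma^2$. Hence $m^T(Q+\kappa)m\le(2+\Lambda)\sigma^2\le3\Lambda\sigma^2$. Finally,

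$$\sigma^4=(f^Tm)^2\le f^T(Q+\kappa)^{-1}f\cdot3\Lambda\sigma^2.\qquad\blacksquare$$

## Appendix D: Proof of Lemma 3

By approximation we may assume that $f$ is smooth and positive on the closed cube. Put $\chi=3\Lambda T^*(200\Lambda^2\beta)$, which is finite by Lemma 7(b).

**Step 1: Covariances.** For $\tau>0$ and $y\in\mathbb R^V$, let

$$\mu_{\tau,y}(d\phi)\propto\exp\big(y^T\phi-\tfrac\tau2\phi^TW\phi\big)\,\mu(d\phi).$$

This measure has type $Q+\tau W$, the positive definite matrix of the network with stubbornness $K+\tau w$. Let $\kappa$ be its wall stubbornness. We have

$$Q+N_k(\kappa+\tau w)\succeq Q+\tau W+N_k\kappa.$$

Lemma 1 therefore shows that $\kappa+\tau w$ is $200\Lambda^2\beta$-admissible for the original network. By (4),

$$(Q+\tau W+\kappa)^{-1}\preceq T^*(200\Lambda^2\beta)\,W^{-1}.$$

Let $\Sigma_{\tau,y}$ be the covariance matrix of $\mu_{\tau,y}$. By (F1), $W^{1/2}\Sigma_{\tau,y}W^{1/2}$ has nonnegative entries, and hence a nonnegative top eigenvector. Lemma 2 now gives

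$$\Sigma_{\tau,y}\preceq\chi W^{-1}\qquad\text{for all }\tau>0\text{ and all }y. \tag{8}$$

**Step 2: Localization.** This is the entropy conservation argument of [22]. Since (8) holds for all $y$, the centered log-moment generating function of $\mu_{\tau,y}$ at a vector $z$ is at most $\chi z^TW^{-1}z/2$. The variational formula for entropy then gives, under $\mu_{\tau,y}$,

$$\|W^{1/2}\mathrm{Cov}(f,\phi)\|_2^2\le2\chi\,\mathbb Ef\cdot\mathrm{Ent}f. \tag{9}$$

Let $\phi\sim\mu$ and $Y_\tau=\tau W\phi+W^{1/2}Z_\tau$, where $Z$ is an independent standard Brownian motion. Given $Y$ up to time $\tau$, the law of $\phi$ is $\mu_\tau:=\mu_{\tau,Y_\tau}$. The martingale $M_\tau=\mathbb E_{\mu_\tau}f$ has quadratic variation rate $\|W^{1/2}\mathrm{Cov}_{\mu_\tau}(f,\phi)\|_2^2$ [21], [22]. Itô's formula and (9) yield

$$\frac{d}{d\tau}\mathbb E\,\mathrm{Ent}_{\mu_\tau}f=-\mathbb E\,\frac{\|W^{1/2}\mathrm{Cov}_{\mu_\tau}(f,\phi)\|_2^2}{2M_\tau}\ge-\chi\,\mathbb E\,\mathrm{Ent}_{\mu_\tau}f.$$

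From now on fix $\tau=1/\chi$. Then

$$\mathrm{Ent}_\mu f\le e\cdot\mathbb E\,\mathrm{Ent}_{\mu_\tau}f. \tag{10}$$

**Step 3: The localized measure.** We reproduce the transport argument of [14] on the cube. Write $\mu'=\mu_\tau\propto e^{-H'}$, so that $\nabla^2H'\succeq\tau W$ and $\partial_i^2H'\le(\Lambda+\tau)w_i$. Normalize $f$ so that $\nu=f\mu'$ is a probability measure. If $\Psi$ is an orientation-preserving $C^1$ diffeomorphism of the cube, a change of variables gives

$$\mathrm{KL}(\nu\|\mu')-\mathrm{KL}(\Psi_\#\nu\|\mu')=\mathbb E_\nu\big[H'(\phi)-H'(\Psi(\phi))+\log\det\nabla\Psi\big]. \tag{11}$$

Let $S$ be the increasing triangular (Knothe–Rosenblatt) map from $\nu$ to $\mu'$. It is a $C^1$ diffeomorphism because both densities are $C^1$ and positive. Put $\Delta=S(\phi)-\phi$ and $t=\tau/(\Lambda+\tau)$.

Let $\Psi^i$ add $t\Delta_i$ to coordinate $i$ and leave the others unchanged. It is a diffeomorphism of the cube with Jacobian $1-t+t\,\partial_iS_i$. The measures $\nu$ and $\Psi^i_\#\nu$ have the same marginal on the other coordinates. The chain rule for entropy, (11) and concavity of the logarithm give

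$$\mathbb E_{\mu'}\mathrm{Ent}_if\ge\mathrm{KL}(\nu\|\mu')-\mathrm{KL}(\Psi^i_\#\nu\|\mu')\ge t\,\mathbb E_\nu\Big[-\Delta_i\partial_iH'-\frac\tau2w_i\Delta_i^2+\log\partial_iS_i\Big].$$

Sum over $i$. Strong convexity, the triangular form of $\nabla S$, and (11) with $\Psi=S$ give

$$\sum_i\mathbb E_{\mu'}\mathrm{Ent}_if\ge t\,\mathbb E_\nu\big[H'(\phi)-H'(S(\phi))+\log\det\nabla S\big]=t\,\mathrm{Ent}_{\mu'}f. \tag{12}$$

Here the conditional entropies are taken under $\mu'$. By homogeneity, the inequality between the two ends of (12) holds without the normalization of $f$.

**Step 4: Conclusion.** By Jensen's inequality, conditioning additionally on $Y_\tau$ can only decrease the expected conditional entropy of $f$. So the average of the left side of (12) is at most $\sum_i\mathbb E_\mu\mathrm{Ent}_if$. Together with (10), this proves the lemma with the constant

$$e/t=e(1+\Lambda\chi)\le4e\Lambda^2T^*(200\Lambda^2\beta)\le11\Lambda^2T^*(200\Lambda^2\beta).\qquad\blacksquare$$

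## Appendix E: Proofs of Lemmas 4, 5, and 6

**Proof of Lemma 4.** We use network reduction and Foster's theorem, tools that were also applied to the resistance metric in [20].

Assume $P\ne\emptyset$. Let $S$ and $S^\kappa$ be the Schur complements of $Q$ and $Q+\kappa$ onto $P$. They exist because the graph is connected. For distinct $i,j\in P$,

$$-S^\kappa_{ij}=w_{ij}+\sum_{x,y\in V\setminus P}w_{ix}\Big(\big((Q+\kappa)_{V\setminus P}\big)^{-1}\Big)_{xy}w_{yj}.$$

The inverse decreases entrywise in $\kappa$, as its Neumann series shows. Hence $-S^\kappa_{ij}\le c_{ij}:=-S_{ij}$.

The matrix $S$ describes an electrical network on $P$ and possibly a ground vertex. Its conductances within $P$ are $c_{ij}$, and its effective resistances are $\rho(i,j)^2$. Foster's theorem [28] says that the sum, over the edges of a connected network, of conductance times effective resistance is the number of vertices minus one. So $\sum_{i<j}c_{ij}\rho(i,j)^2\le|P|$, and $\sum_{i<j}c_{ij}\le|P|/(4r)$.

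Also $S^\kappa_{ii}\ge1/((S^\kappa)^{-1})_{ii}=1/R_i(\kappa)\ge1/r$. Therefore

$$\mathrm{cap}_\kappa(P)=\mathbf 1^TS^\kappa\mathbf 1\ge\frac{|P|}{r}-\frac{|P|}{2r}=\frac{|P|}{2r}.\qquad\blacksquare$$

**Proof of Lemma 5.** We combine chaining with Šidák's inequality [29], as in Gaussian small-ball estimates [30]. The point is to keep the number of constraints linear in the capacity.

Assume $B\neq\emptyset$. Put $\gamma=\sqrt{\beta/60000}\le a/120$ and $X=\gamma^2\mathrm{cap}_\kappa(B)$.

*Nets.* For $l\ge0$ let $r_l(i)=R_i(N_{4l}\kappa)$. Admissibility gives $\sum_l4^l\sqrt{r_l(i)}\le\gamma$. For each $r\in\{\gamma^2,\gamma^2/2,\gamma^2/4,\dots\}$, choose a maximal subset of

$$\{i\in B:\ r/2<r_l(i)\le r\}$$

whose distinct points satisfy $\rho^2\ge4r$. By Lemma 4, its size is at most $2r\,\mathrm{cap}_{N_{4l}\kappa}(B)\le2rN_{4l}\,\mathrm{cap}_\kappa(B)$.

Let $P_l$ be the union of these subsets, and let $\delta_l(i)=\rho(i,P_l)$. Maximality gives $\delta_l(i)\le\sqrt{8r_l(i)}$ for $i\in B$. Thus

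$$|P_l|\le4X\cdot2^{16^l},\qquad\sum_l4^l\delta_l(i)\le\sqrt8\,\gamma. \tag{13}$$

Since $B$ is finite, $P_{l_0}=B$ for some $l_0$.

*Chains.* For $l<l_0$ and $j\in P_{l+1}$, let $\pi_l(j)$ be a nearest point of $P_l$. Consider the constraints

$$|\phi_j|\le a/4\qquad(j\in P_0), \tag{14}$$

$$|\phi_j-\phi_{\pi_l(j)}|\le5\cdot4^l\rho(j,\pi_l(j))\qquad(l<l_0,\ j\in P_{l+1}). \tag{15}$$

Given $i\in B$, define $i_{l_0}=i$ and $i_l=\pi_l(i_{l+1})$. The triangle inequality gives

$$\rho(i_{l+1},i_l)\le\rho(i,i_{l+1})+\delta_l(i),\qquad\rho(i,i_l)\le2\rho(i,i_{l+1})+\delta_l(i).$$

By downward induction, both left sides are at most $\sum_{m\ge l}2^{m-l}\delta_m(i)$. Hence

$$\sum_{l<l_0}4^l\rho(i_{l+1},i_l)\le2\sum_m4^m\delta_m(i)\le2\sqrt8\,\gamma.$$

So (14) and (15) imply $|\phi_i|\le a/4+10\sqrt8\,\gamma\le a/2$ for all $i\in B$.

*Probability.* The marginal density on $P_0$ is even and log-concave, so it is nonincreasing along rays from the origin. It is supported on $[-a,a]^{P_0}$. Scaling by $1/4$ shows that (14) has probability at least $4^{-|P_0|}\ge e^{-12X}$.

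Now impose the constraints (15) one at a time, skipping those with $j=\pi_l(j)$. At each stage the measure is conditioned on a symmetric convex set. Let

$$z=\frac{\phi_j-\phi_{\pi_l(j)}}{\rho(j,\pi_l(j))}.$$

By (2) and the definition of $\rho$, the function $H-z^2/2$ is even and convex. By (F2), the conditional density of $z$ is $e^{-z^2/2}$ times a nonincreasing function of $|z|$. Thus $|z|$ is stochastically smaller than the absolute value of a standard normal variable. The new constraint therefore fails with conditional probability at most $\epsilon_l=\exp(-12.5\cdot16^l)$.

We have $1-\epsilon_l\ge e^{-2\epsilon_l}$. By (13) and $16\log2<11.1$,

$$\sum_l2\epsilon_l|P_{l+1}|\le8X\sum_{l\ge0}e^{-1.4\cdot16^l}\le2X.$$

All constraints hold with probability at least $e^{-14X}$. Since $14\gamma^2\le a^2/8$, the lemma follows. $\blacksquare$

**Proof of Lemma 6.** We first choose the set by Maz'ya's truncation argument [31]. Write $E(f)=f^T(Q+\kappa)f$. Since $E(|f|)\le E(f)$, some nonzero $f\ge0$ attains $\tilde T(\kappa)$. For $m\in\mathbb Z$ define

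$$u_m=\min\{(2^{-m}f-1)^+,1\},\qquad A_m=\{u_m=1\},\qquad B_m=\{u_m>0\}.$$

The functions $2^mu_m$ are nonnegative, sum to $f$, and change in the same direction across each edge. Hence $\sum_m4^mE(u_m)\le E(f)$. Also $u_{m-1}=1$ on $B_m$, so $\mathrm{cap}_\kappa(B_m)\le E(u_{m-1})$. Therefore

$$\sum_m4^m\big(E(u_m)+\mathrm{cap}_\kappa(B_m)\big)\le5E(f).$$

On the other hand, $A_m=\{f\ge2^{m+1}\}$. Summing a geometric series at each vertex gives

$$\sum_m4^mw(A_m)\ge\frac{f^TWf}{12}=\frac{\tilde T(\kappa)E(f)}{12}.$$

So for some $m$, the triple $(u,A,B)=(u_m,A_m,B_m)$ has $A\ne\emptyset$ and

$$E(u)+\mathrm{cap}_\kappa(B)\le\frac{60\,w(A)}{\tilde T(\kappa)}. \tag{16}$$

Let $\mathcal C$ be the event in Lemma 5 for this $B$, and let $v=au/2$. Then $\mathcal C+v$ lies in the cube, and $F(v)=a\,w(A)/2$. By (2),

$$H(\phi+v)\le H(\phi)+v^T\nabla H(\phi)+\Lambda a^2E(u)/8.$$

Restricting the integral to $\mathcal C+v$ and translating gives

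$$\mathbb E_\mu e^{\theta F}\ge e^{\theta aw(A)/2-\Lambda a^2E(u)/8}\int_{\mathcal C}e^{\theta F-v^T\nabla H}\,d\mu.$$

The last exponent is odd, while $\mathcal C$ and $\mu$ are symmetric. By Jensen's inequality the integral is at least $\mu(\mathcal C)$. Lemma 5 and (16) complete the proof. $\blacksquare$

## Appendix F: Proofs of Theorem 1 and Corollary 1

**Upper bound.** Let $f_t=d\nu_t/d\mu$. By reversibility and Jensen's inequality,

$$-\frac d{dt}\mathrm{Ent}_\mu f_t=\sum_i\mathbb E_\mu\mathrm{Cov}_i(f_t,\log f_t)\ge\sum_i\mathbb E_\mu\mathrm{Ent}_if_t. \tag{17}$$

Lemma 3 now bounds $T_\beta$. Applying Lemma 3 to $1+\epsilon f$ for bounded $f$ and letting $\epsilon\to0$ gives the same bound for $T_\beta^{\rm rel}$.

**Lower bound.** Take $s\equiv1/2$ and a $(\beta/60000)$-admissible $\kappa$. Let $A$ and $F$ be as in Lemma 6, and put $\psi(\theta)=\log\mathbb E_\mu e^{\theta F}$. By symmetry, $\psi'(0)=0$.

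We bound $\psi$ from above by Herbst's argument. Differentiating the definition of $T_\beta$ at $t=0$ and using the identity in (17) gives

$$\mathrm{Ent}_\mu e^{\theta F}\le T_\beta\sum_{i\in A}\mathbb E_\mu\mathrm{Cov}_i(e^{\theta F},\theta F).$$

By (F3), every exponential tilt of the conditional law of $\phi_i$ has variance at most $1/w_i$. Tilting by $e^{\theta w_i\phi_i}$ therefore raises its mean by at most $\theta$. Hence

$$\mathrm{Cov}_i(e^{\theta F},\theta F)\le\theta^2w_i\,\mathbb E_ie^{\theta F}.$$

It follows that $(\psi(\theta)/\theta)'\le T_\beta w(A)$ for $\theta>0$, and so

$$\psi(\theta)\le T_\beta\,w(A)\,\theta^2. \tag{18}$$

Comparing (18) with Lemma 6 at $\theta=a/(4T_\beta)$ gives $\tilde T(\kappa)\le120\Lambda T_\beta$. By (3) and (4), $T(\kappa)\le122\Lambda T_\beta$. Take the supremum over $\kappa$.

**Relaxation time for quadratic costs.** We use the GHS inequality of Ellis, Monroe and Newman [32]. Consider a density on $\mathbb R^V$ proportional to

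$$\exp\Big(\sum_{i<j}w_{ij}\phi_i\phi_j+\sum_ih_i\phi_i-\sum_iV_i(\phi_i)\Big),\qquad w_{ij}\ge0,\ h_i\ge0.$$

Suppose that each $V_i$ is even, smooth and of superquadratic growth, and that $V_i'$ is convex on $[0,\infty)$. Then all third joint cumulants of the coordinates are nonpositive.

Apply this with $V_i(z)=w_iz^2/2+(z/a)^{2m}$ and let $m\to\infty$. We obtain $\psi'''\le0$ on $[0,\infty)$. Since $\mathrm{Var}_i\phi_i\le1/w_i$,

$$\psi(\theta)\le\tfrac12\theta^2\,\mathrm{Var}_\mu F\le\tfrac12T_\beta^{\rm rel}\,w(A)\,\theta^2.$$

Using this in place of (18) gives $\tilde T(\kappa)\le60\,T_\beta^{\rm rel}$, and so $T(\kappa)\le61\,T^{\rm rel}_\beta$. $\blacksquare$

**Proof of Corollary 1.** We work in the original coordinates. By time $t_0=\log(2n/\epsilon)$, every agent in $V$ has updated, except with probability at most $\epsilon/2$. Condition on update times for which this happens.

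Since $0\le J_i\le\Lambda w_i/2$, each update of agent $i$ has conditional density at most $e^{\beta\Lambda w_i/2}$ given the past. Ordering the agents by their last updates shows that the law at time $t_0$ has density at most $e^{\beta\Lambda w(V)/2}$. Since $0\le H\le\Lambda w(V)/2$, the density of $\mu$ is at least $e^{-\beta\Lambda w(V)/2}$.

The relative entropy at time $t_0$ is thus at most $\beta\Lambda w(V)$. At the stated time it is at most $\epsilon^2/2$. Pinsker's inequality bounds the remaining total variation distance by $\epsilon/2$. $\blacksquare$

## Appendix G: Proofs of Lemma 7 and Theorem 2

**Proof of Lemma 7.** (a) Take $\kappa_i=\lambda d_i$. Stubbornness only lowers resistances to the ground, so $R_i(N_k\kappa)\le g_{\max}(N_k\lambda)$. Thus $\kappa$ is admissible. Since $d_i\le w_i$, we have $1/T(\kappa)\le1/T_0+\lambda$.

(b) Let $\kappa$ be admissible and write $g=g_{\min}(\lambda)$. Choose the least $k\ge0$ with $2^k>2\beta/g$. Then $2^k\le\max\{1,4\beta/g\}$, and $R_i(N_k\kappa)\le\beta/2^k<g/2$ on $V$.

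Let $M$ be the diagonal matrix with entries $K_i+N_k\kappa_i$ on $V$ and a large finite constant on the fully stubborn agents. Put

$$G=(L+\lambda D+M)^{-1},\qquad G^0=(L+\lambda D)^{-1}.$$

If the constant is large enough, then $G_{ii}\le g/2$ for all $i\in\mathcal V$. The identity $G^0=G+GMG^0$ and (F4) give

$$G^0_{ii}\le G_{ii}+(GM\mathbf 1)_i\,G^0_{ii}.$$

Hence $GM\mathbf 1\ge\frac12\mathbf 1$. Since $G(\lambda D+M)\mathbf 1=\mathbf 1$, the nonnegative matrix $\lambda GD$ has row sums at most $1/2$. Its spectral radius is then at most $1/2$, which means $L+M\succeq\lambda D$.

For $f$ supported on $V$, this gives $f^TDf\le(N_k/\lambda)f^T(Q+\kappa)f$. Also $\sum_{i\in V}(K_i+\kappa_i)f_i^2\le f^T(Q+\kappa)f$. Adding the two inequalities yields $T(\kappa)\le1+N_k/\lambda$.

A constant test function in (F4) shows that $g_{\min}(\lambda)\ge1/(\lambda d(\mathcal V))$. The last claim follows with $\lambda=1/(\beta d(\mathcal V))$.

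(c) Let $\kappa$ be admissible. For $i\in V$, choose $k$ with $2\beta w_i\le2^k<4\beta w_i$. Then

$$\frac1{w_i+N_k\kappa_i}\le R_i(N_k\kappa)\le\frac\beta{2^k}\le\frac1{2w_i}.$$

So $\kappa_i\ge w_i/N_k$. In particular, $\kappa_i\ge2^{-32\beta b}$ whenever $w_i<8b$.

On each oriented edge $i\to j$ within $V$, use $2f_if_j\le2f_i^2+f_j^2/2$. This gives $f^TQf\ge\sum_i(w_i/2-2b)f_i^2$. Therefore

$$\tfrac14f^TWf\le f^TQf+2b\sum_{i:\,w_i<8b}f_i^2\le2b\,2^{32\beta b}f^T(Q+\kappa)f.$$

Now apply (4). $\blacksquare$

**Proof of Theorem 2.** By Theorem 1, it suffices to estimate $T^*$ at constant multiples of $\beta$.

*Upper bounds.* By (4) and Lemma 7(b), $T_\beta=O(\min\{T_0,\beta|\mathcal E|\})$. This is the upper bound in (5).

For $\lambda\le1$, the standard lattice Green function estimates give $g_{\min}(\lambda)\ge c\lambda^{-1/2}$ on the ring and $g_{\min}(\lambda)\ge c\log(1/\lambda)$ on $\mathbb Z_m^2$. They hold uniformly in $n$, because the Green function of a torus dominates that of the infinite lattice. Lemma 7(b) with $\lambda=\beta^{-2}$ and $\lambda=e^{-\sqrt\beta}$ gives $O(\beta^2)$ and $e^{O(\sqrt\beta)}$, respectively.

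On any graph, $g_{\min}(1)\ge1/(2d_{\max})$. This gives $e^{O(\beta d_{\max})}$ when $\beta d_{\max}$ is bounded below, which covers the third and fifth rows. Lemma 7(c) covers the fourth row.

*Lower bound for every graph.* Consider the network with matrix $L+\lambda D$, and fix a vertex $i$. Choose a tree containing $i$ with $k=\min\{n,\lceil\lambda^{-1/2}\rceil\}$ vertices. Send a unit flow from $i$ through the tree, with $1/k$ units leaving to the ground at each vertex. Its energy is at most $k-1+1/(k\lambda)$. Thomson's principle gives

$$g_{\max}(\lambda)\le\frac1{\lambda n}+\frac2{\sqrt\lambda}\qquad\text{for all }\lambda>0.$$

The sum in Lemma 7(a) is then $O((\lambda n)^{-1/2}+\lambda^{-1/4})$. Taking $\lambda=C((\beta n)^{-1}+\beta^{-2})$ proves the lower bound in (5) and completes the row for the ring.

*Lower bounds for the other families.* We have

$$g_{\max}(\lambda)\le\frac1{\lambda d(\mathcal V)}+C\,\zeta(\lambda)\qquad\text{for all }\lambda>0.$$

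Here $\zeta(\lambda)=\log(1+1/\lambda)$ on $\mathbb Z_m^2$, and $\zeta(\lambda)=\min\{1,1/\lambda\}/d_{\min}$ on higher-dimensional tori and on expanders. For tori this is the usual bound on the Fourier sum over nonzero frequencies. For expanders it follows by separating the zero eigenvalue of $D^{-1/2}LD^{-1/2}$.

Let $\lambda\le1$, and split the sum in Lemma 7(a) according to whether $N_k\le\lambda^{-2}$. In the first range $2^k\le2\log_2(1/\lambda)$. In the second range $N_k\lambda\ge\sqrt{N_k}$. The sum is therefore at most a constant times

$$\frac1{\sqrt{\lambda n}}+\log\frac2\lambda\qquad\text{or}\qquad\frac1{\sqrt{\lambda d(\mathcal V)}}+\sqrt{\frac{\log(2/\lambda)}{d_{\min}}},$$

respectively. Accordingly, choose

$$\lambda=\frac C{\beta n}+2e^{-c\sqrt\beta}\qquad\text{or}\qquad\lambda=\frac C{\beta d(\mathcal V)}+2e^{-c\beta d_{\min}},$$

with $C$ large and $c$ small. If $\lambda\le1$, then Lemma 7(a) and Theorem 1 give $T_\beta=\Omega(\min\{T_0,1/\lambda\})$. If $\lambda>1$, the same conclusion follows from (3). This proves rows two to five.

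The complete graph is the fifth row with $d=n-1$, because $e^{c\beta n}=\Omega(\beta n^2)$ for $\beta\ge1$. $\blacksquare$
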